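# EXTRAPOLATION OF METRIC INEQUALITIES AND CODERIVATIVE CHAIN RULES FOR K-CLOSED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the metric inequality underlying coderivative calculus passes from one space of a real interpolation scale to its neighbours, provided the two sets are $K$-closed. If it holds on all of $X_{\theta,q}$, with $q<\infty$, then it holds on $X_{\sigma,r}$ for all $\sigma$ near $\theta$ and all $r<\infty$. A local inequality passes to those neighbours contained in $X_{\theta,q}$. The sets need not be convex, and arbitrary closed pointwise constraints in Lebesgue spaces are allowed. We find the optimal order of the interval of parameters, prove a nonlinear Shneiberg theorem for the real method, and derive chain rules in the neighbouring spaces.

*2020 Mathematics Subject Classification.* Primary 49J53, 46B70; Secondary 49J52.

*Key words and phrases.* Metric inequality, metric regularity, coderivatives, real interpolation, $K$-closed sets.

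## 1. INTRODUCTION

In [11] Jourani and Thibault obtained the chain rule for approximate coderivatives in arbitrary Banach spaces. Apart from a compactness requirement on intermediate points, their only hypothesis is that two sets built from the graphs satisfy the *metric inequality*
$$d(x,C\cap D)\le \kappa\,[d(x,C)+d(x,D)].\tag{1.1}$$
Under the names subtransversality, subregularity and calmness, this has become a standard qualification condition of nonsmooth calculus (see [3], [10]). In infinite dimensions it depends on the choice of the space. A problem is usually posed on a whole scale of spaces, whereas (1.1) can often be checked in only one of them. Nor does (1.1) survive small perturbations of the sets: it holds for two coincident lines and fails when one is bent into a parabola.

We show that it does survive a small change of the space. Let $C$ and $D$ be $K$-closed sets (Definition 2.1) containing the origin. If (1.1) holds on the whole real interpolation space $X_{\theta,q}$, where $q<\infty$, then it holds with another constant on $X_{\sigma,r}$ whenever
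$$|\sigma-\theta|<c\,\kappa^{-q},\qquad 1\le r<\infty$$
(Theorem 3.4). If it holds only near the origin, it passes locally to those of these spaces which lie in $X_{\theta,q}$. No convexity, smoothness or compactness is assumed, and nothing is required of the structure of $C\cap D$.

For global metric regularity of a mapping which is Lipschitzian at both ends of the scale, the radius improves to $c\,\kappa^{-1}$ (Corollary 4.2). Both orders are optimal. Section 5 deduces chain rules and a multiplier rule in the neighbouring spaces. It also shows that, on a smooth bounded domain, the exponents $1<p<\infty$ for which a closed set of matrices admits an $L^p$ rigidity estimate form an open set.

For linear operators, Shneiberg [17] proved that invertibility is an open condition along a complex interpolation scale. The real method and semi-Fredholm operators are treated in [22], [12], [2]. Classical nonlinear interpolation [15], [19] derives an estimate from estimates at both ends of the scale, whereas (1.1) is assumed here at a single interior point. The closest nonlinear results known to us concern particular structures:

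- Gröger's extension [8] of the theorem of Meyers [13] to strongly monotone elliptic operators;
- the work of Yan and Zhou [21] on $L^p$-mean coercivity for gradients;
- the extension by Conti, Dolzmann and Müller [5] of the rigidity estimate [6] for $SO(n)$.

Our method regards a vector as spread over the scales $t=2^n$ of its $K$-functional. We find an exact solution which is close to the given point on the block of scales carrying the largest residual, splice it in, and repeat. The choice of cuts and the geometric iteration are modelled on hole filling [20] and on Milman's treatment [14] of Gehring's lemma. Section 4 uses a nonlinear substitute for the slowly varying cut-offs employed for localized matrices [1].

## 2. PRELIMINARIES

Let $(X_0,X_1)$, $(Y_0,Y_1)$ and $(Z_0,Z_1)$ be couples of real Banach spaces, with sums $X$, $Y$ and $Z$. We refer to [4] for interpolation theory. For $x\in X$, $0<\sigma<1$ and $1\le r\le\infty$, put
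$$K(t,x)=\inf_{x=u_0+u_1}\big(\|u_0\|_{X_0}+t\|u_1\|_{X_1}\big),\qquad \|x\|_{\sigma,r}=\big\|(2^{-n\sigma}K(2^n,x))_{n\in\mathbb Z}\big\|_{\ell^r}.$$
Norms may take the value $+\infty$. The vectors with $\|x\|_{\sigma,r}<\infty$ form the Banach space $X_{\sigma,r}$. We write $d_{\sigma,r}(x,S)=\inf_{a\in S}\|x-a\|_{\sigma,r}$. For $x\in X_{\sigma,r}$ this is the distance to $S\cap X_{\sigma,r}$. Product couples carry sum norms, so that $K(t,(x,y))=K(t,x)+K(t,y)$.

We fix $0<\theta<1$ and $1\le q\le\infty$, and set $\gamma=\min\{\theta,1-\theta\}$. For $n\in\mathbb Z$ and $I\subset\mathbb Z$ let
$$|x|_n=2^{-n\theta}K(2^n,x),\qquad |x|_I=\big\|(|x|_n)_{n\in I}\big\|_{\ell^q},\qquad |x|=|x|_{\mathbb Z}=\|x\|_{\theta,q}.$$
Each $|\cdot|_n$ is an equivalent norm on the Banach space $X$.

The next notion is due, for subspaces, to Pisier [16].

**Definition 2.1.** A nonempty closed set $S\subset X$ is *$K$-closed*, with constant $M\ge2$, if for all $a,b\in S$ and $t>0$ there is $c\in S$ with
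$$\|c-b\|_{X_0}+t\|c-a\|_{X_1}\le M\,K(t,a-b).\tag{2.1}$$
A mapping $T:S\to Y$ is *$K$-nonexpansive* if $K(t,Ta-Tb)\le K(t,a-b)$ for all such $a,b,t$.

We call $T:X\to Y$ *Lipschitzian on the couple* if there is $\Lambda>0$ with $\|Ta-Tb\|_{Y_i}\le\Lambda\|a-b\|_{X_i}$ for $i=0,1$ and all $a,b\in X$. Decomposing $a-b$ shows that $T/\Lambda$ is then $K$-nonexpansive.

**Lemma 2.2.** *The following sets are $K$-closed:*

(a) *$X$ itself, with constant $2$, and products of $K$-closed sets, with the largest of their constants;*

(b) *graphs of mappings Lipschitzian on the couple, and ranges of linear projections of $X$ bounded on $X_0$ and on $X_1$;*

(c) *when $X_i=L^{p_i}(\Omega;\mathbb R^k)$, every nonempty set $\{v\in X: v(\omega)\in\Gamma(\omega)\text{ a.e.}\}$ with $\Gamma(\omega)$ closed.*

*Proof.* Write $a-b=u_0+u_1$ with $\|u_0\|_{X_0}+t\|u_1\|_{X_1}\le2K(t,a-b)$. For $X$ take $c=b+u_0$, and treat products componentwise. In (b) use $(c,Tc)$, respectively the projection of $c$. These sets are closed by continuity.

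In (c) let $c=a$ where $|u_0(\omega)|\ge|u_1(\omega)|$, and $c=b$ elsewhere. Then $|c-b|\le2|u_0|$ and $|c-a|\le 2|u_1|$ pointwise. The set is closed because a convergent sequence in $X$ has an almost everywhere convergent subsequence. □

From now on
$$B=2M^2\sum_{\nu\in\mathbb Z}2^{-\gamma|\nu|/2}.$$
Note that $B\ge16/\gamma$.

**Lemma 2.3.** *Let $S$ be $K$-closed with constant $M$.*

(a) *For $a,b\in S$ and an interval of integers $W=[m,m']$ there is $c\in S$ such that*
$$|c-a|_n\le E(n)\quad(n\in W),\qquad |c-b|_n\le E(n)\quad(n\notin W),$$
*where*
$$E(n)=2M^2\big(2^{-\gamma|n-m|}|a-b|_m+2^{-\gamma|n-m'|}|a-b|_{m'}\big).$$

(b) *If $0\in S$, $|\sigma-\theta|<\gamma$ and $r<\infty$, then $S\cap X_{\theta,1}\cap X_{\sigma,r}$ is dense in $S\cap X_{\sigma,r}$.*

We denote such a point $c$ by $[a,b]_W$. We call $E$ its *error* and $g=|a-b|_m+|a-b|_{m'}$ its *gap*. Thus $\sum_nE(n)\le Bg$.

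*Proof.* We have $K(2^n,x)\le\min\{\|x\|_{X_0},2^n\|x\|_{X_1}\}$. Hence the point given by (2.1) for $t=2^m$ is within $M2^{-\gamma|n-m|}|a-b|_m$, in the norm $|\cdot|_n$, of $a$ when $n\le m$ and of $b$ when $n\ge m$.

Exchanging $a$ and $b$, we get $c'$ which follows $b$ for $n\le m$ and $a$ for $n\ge m$. In particular,
$$|c'-b|_{m'}\le M2^{-\gamma(m'-m)}|a-b|_m+|a-b|_{m'}.$$
In the same way choose $c$ following $c'$ for $n\le m'$ and $b$ for $n\ge m'$. Adding the two errors and using $|n-m|\le|n-m'|+m'-m$ gives (a).

For (b), let $a\in S\cap X_{\sigma,r}$ and $c_k=[a,0]_{[-k,k]}$. Then $c_k\in X_{\theta,1}$. The sequence $\alpha_n=2^{n(\theta-\sigma)}|a|_n$ belongs to $\ell^r$, and by (a)
$$\|c_k-a\|_{\sigma,r}\le\|(\alpha_n)_{|n|>k}\|_{\ell^r}+\mathrm{const}\cdot(\alpha_{-k}+\alpha_k)\to0.\qquad\square$$

Finally, let $\partial_A$ be Ioffe's approximate subdifferential [9]. For a multivalued mapping $F$ with graph $\operatorname{Gr}F$, the relation $x^*\in D^*F(x,y)(y^*)$ means that $(x^*,-y^*)\in\mathbb R_+\partial_Ad(\cdot,\operatorname{Gr}F)(x,y)$.

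**Proposition 2.4** ([11, Theorem 3.1]). *Let $G:V_1\rightrightarrows V_2$ and $F:V_2\rightrightarrows V_3$ be multivalued mappings with closed graphs between Banach spaces. Put $\Xi(x,z)=G(x)\cap F^{-1}(z)$ and let $(x_0,z_0)\in\operatorname{Gr}(F\circ G)$. Assume:*

i) *for each $y_0\in\Xi(x_0,z_0)$, the sets $\operatorname{Gr}G\times V_3$ and $V_1\times\operatorname{Gr}F$ satisfy a metric inequality near $(x_0,y_0,z_0)$;*

ii) *along every net $(x_i,z_i)\to(x_0,z_0)$ in $\operatorname{Gr}(F\circ G)$ one can select $y_i\in\Xi(x_i,z_i)$ having a cluster point in $\Xi(x_0,z_0)$.*

*Then, for every $z^*\in V_3^*$,*
$$D^*(F\circ G)(x_0,z_0)(z^*)\subset\bigcup_{y_0\in\Xi(x_0,z_0)}D^*G(x_0,y_0)\circ D^*F(y_0,z_0)(z^*).\tag{2.2}$$

## 3. THE METRIC INEQUALITY

In this section and the next, $S\subset X$ is $K$-closed with constant $M$, the mapping $T:S\to Y$ is $K$-nonexpansive, $S_0=T^{-1}(0)$, and $\kappa\ge1$. Our basic result turns an error bound in one norm into a solution which is controlled at every scale.

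**Theorem 3.1.** *Let $q<\infty$, $A=640B$ and $\delta=(A\kappa)^{-q}$. Let $a_0\in S$ with $\tau=|Ta_0|<\infty$, and suppose that*
$$d_{\theta,q}(a,S_0)\le\kappa|Ta|\tag{3.1}$$
*for all $a\in S$ with $|a-a_0|\le A\kappa\tau$. Then there is $z\in S_0$ such that*
$$|z-a_0|_n\le A\kappa\sum_{m\in\mathbb Z}2^{-\delta|n-m|}\,|Ta_0|_m\qquad\text{for all }n\in\mathbb Z.\tag{3.2}$$

We first isolate the iteration, since it will be used twice. Given an integer $N\ge2/\gamma$, divide $\mathbb Z$ into the blocks $I_i=\{iN,\dots,iN+N-1\}$. Once an index $j$ has been chosen, write $J_k=I_{j-k}\cup\dots\cup I_{j+k}$. For a nonnegative sequence $u$ put
$$\langle u\rangle_j=\sum_{i\in\mathbb Z}2^{|i-j|}\|u\|_{\ell^q(I_i)}.$$
For a vector $x$, the symbol $\langle x\rangle_j$ refers to the sequence $(|x|_n)$. If $m\in J_1$ and $n\in I_i$, then $|i-j|\le2+|n-m|/N$, and so
$$2^{|i-j|}\le4\cdot2^{\gamma|n-m|/2}.\tag{3.3}$$

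**Lemma 3.2.** *Let $1\le q\le\infty$ and $R>0$. Let $a_0\in S$ satisfy $\tau=|Ta_0|<\infty$ and $|Ta_0|_n\to0$ as $|n|\to\infty$. Suppose that whenever $a\in S$ and $j\in\mathbb Z$ satisfy*
$$|Ta|\le3\tau,\qquad|a-a_0|\le6R\tau,\qquad\mu:=|Ta|_{I_j}=\sup_i|Ta|_{I_i}>0,\tag{3.4}$$
*there are $a'\in S$ and a nonnegative sequence $\varepsilon$ with*
$$|Ta'|_n\le\mathbf 1_{\{n\notin I_j\}}|Ta|_n+\varepsilon_n\ \ (n\in\mathbb Z),\qquad\langle\varepsilon\rangle_j\le\frac\mu2,\qquad\langle a'-a\rangle_j\le R\mu.\tag{3.5}$$
*Then some $z\in S_0$ satisfies $|z-a_0|_n\le4R\sum_m2^{-|n-m|/N}|Ta_0|_m$ for all $n$.*

*Proof.* Put
$$\Phi_l(x)=\sum_i2^{-|i-l|}|x|_{I_i},\qquad \beta_l=\Phi_l(Ta_0).$$
Then $\|\beta\|_{\ell^q}\le3\tau$ and $\beta_l\to0$ as $|l|\to\infty$. Since $2^{-|i-l|}\le2^{-|j-l|}2^{|i-j|}$, condition (3.5) implies, for every $l$,
$$\Phi_l(Ta')\le\Phi_l(Ta)-\tfrac12\,2^{-|j-l|}\mu,\qquad\Phi_l(a'-a)\le R\,2^{-|j-l|}\mu.$$

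Suppose that $a_1,\dots,a_k$ have been obtained from $a_0$ by successive steps $a\mapsto a'$, with indices $j_i$ and maxima $\mu_i$. Summation gives
$$\Phi_l(Ta_k)+\tfrac12\sum_{i<k}2^{-|j_i-l|}\mu_i\le\beta_l,\qquad\sum_{i<k}\Phi_l(a_{i+1}-a_i)\le2R\beta_l.\tag{3.6}$$
As $|x|_{I_l}\le\Phi_l(x)$, the point $a_k$ satisfies the first two conditions of (3.4), and $\sup_i|Ta_k|_{I_i}$ is attained. If $Ta_k=0$, we stop and put $z=a_k$. Otherwise another step can be made.

If the process does not stop, (3.6) with $l=0$ shows that $(a_k)$ converges in $X$ to some $z\in S$. It also shows that $\sum_k2^{-|j_k|}\mu_k<\infty$. Given $\epsilon>0$, the inequality $\mu_k\le\beta_{j_k}$ confines $j_k$ to a finite set whenever $\mu_k\ge\epsilon$. Hence there are only finitely many such $k$. Thus $\mu_k\to0$, and $Tz=0$.

In both cases $|z-a_0|_n\le2R\beta_l$ for $n\in I_l$. It remains to note that $|i-l|\ge|n-m|/N-1$ for $m\in I_i$, and that the $\ell^q$ norm is at most the $\ell^1$ norm. □

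*Proof of Theorem 3.1.* Let $N=\lceil(320B\kappa)^q\rceil$, so that $2/\gamma\le N\le1/\delta$. For any $x$, each block $I_i$ contains an index $m$ with
$$|x|_m\le N^{-1/q}|x|_{I_i}\le\frac{|x|_{I_i}}{320B\kappa}.\tag{3.7}$$
We verify the hypothesis of Lemma 3.2 with $R=101\kappa$. Let $a,j,\mu$ be as in (3.4). Inequality (3.1) is available at every point of $S$ within $6\kappa|Ta|$ of $a$, because $6R\tau+18\kappa\tau\le A\kappa\tau$.

*Step 1: a solution close to $a$ on $J_1$.* Put $\lambda_k=10\cdot2^k\kappa\mu$, and let $l\ge1$ be the least integer with $\lambda_l\ge2\kappa|Ta|$. Then $\sum_{i=1}^{l-1}\lambda_i\le4\kappa|Ta|$. By downward induction we construct $z_l,\dots,z_1\in S_0$ with
$$|z_k-a|_{J_k}\le\lambda_k,\qquad|z_k-a|\le2\kappa|Ta|+\sum_{i=k}^{l-1}\lambda_i.\tag{3.8}$$
The point $z_l$ is provided by (3.1).

Suppose that $z_k$ is given, with $k\ge2$. Apply (3.7) to $z_k-a$ to choose $m\in I_{j-k}$ and $m'\in I_{j+k}$. The interval $W=[m,m']$ satisfies $J_{k-1}\subset W\subset J_k$. The point $c=[a,z_k]_W$ has gap at most $\lambda_k/(160B\kappa)$, so its error has sum at most $\lambda_k/(160\kappa)$. Consequently
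$$|c-a|_{J_{k-1}}\le\frac{\lambda_k}{160},\qquad|c-a|\le|z_k-a|+\frac{\lambda_k}{160}\le6\kappa|Ta|.$$
Compare $Tc$ with $Ta$ on $W$, and with $Tz_k=0$ off $W$. Since $2k+1\le\frac54\,2^k$, we obtain
$$|Tc|\le(2k+1)\mu+\frac{\lambda_k}{160\kappa}\le\frac{\lambda_k}{8\kappa}+\frac{\lambda_k}{160\kappa}<\frac{\lambda_k}{4\kappa}.$$
By (3.1) there is $z_{k-1}\in S_0$ with $|z_{k-1}-c|\le\lambda_k/4$. As $\lambda_k/4+\lambda_k/160\le\lambda_{k-1}$, both parts of (3.8) hold for $k-1$.

*Step 2: splicing.* We now have $|z_1-a|_{J_1}\le20\kappa\mu$. Apply (3.7) to $z_1-a$ to choose $m\in I_{j-1}$ and $m'\in I_{j+1}$, and put $a'=[z_1,a]_{[m,m']}$. The gap $g$ is at most $\mu/(8B)$. By (3.3), the error satisfies
$$\langle E\rangle_j\le4Bg\le\mu/2.$$
Since $I_j\subset[m,m']\subset J_1$ and $Tz_1=0$,
$$|Ta'|_n\le\mathbf 1_{\{n\notin I_j\}}|Ta|_n+E(n),\qquad|a'-a|_n\le\mathbf 1_{\{n\in J_1\}}|z_1-a|_n+E(n).$$
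The three blocks of $J_1$ have weights $2,1,2$, so $\langle a'-a\rangle_j\le100\kappa\mu+\mu/2\le R\mu$. Thus (3.5) holds with $\varepsilon=E$, and Lemma 3.2 gives (3.2). □

Multiply (3.2) by $2^{n(\theta-\sigma)}$ and apply Young's inequality. We find that one and the same $z$ satisfies
$$\|z-a_0\|_{\sigma,r}\le\kappa'\|Ta_0\|_{\sigma,r},\qquad\kappa'=A\kappa\sum_{\nu\in\mathbb Z}2^{-(\delta-|\sigma-\theta|)|\nu|},\tag{3.9}$$
for all $|\sigma-\theta|<\delta$ and all $1\le r\le\infty$.

**Corollary 3.3.** *Let $q<\infty$, $0\in S_0$ and $|\sigma-\theta|<(A\kappa)^{-q}$.*

(a) *If (3.1) holds on $S\cap X_{\theta,q}$ and $r<\infty$, then*
$$d_{\sigma,r}(a,S_0\cap X_{\theta,q})\le\kappa'\|Ta\|_{\sigma,r}\tag{3.10}$$
*for all $a\in S\cap X_{\sigma,r}$.*

(b) *If (3.1) holds near $0$ in $S\cap X_{\theta,q}$, and $X_{\sigma,r}\subset X_{\theta,q}$ with $1\le r\le\infty$, then (3.10) holds near $0$ in $S\cap X_{\sigma,r}$.*

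*Proof.* We have $|Ta|\le|a|$. In (a), estimate (3.9), used for both $(\theta,q)$ and $(\sigma,r)$, gives (3.10) on $S\cap X_{\theta,q}\cap X_{\sigma,r}$. Both sides of (3.10) are continuous on $S\cap X_{\sigma,r}$, so Lemma 2.3(b) completes the argument.

In (b) the inclusion is continuous by the closed graph theorem. Theorem 3.1, applied at $a$, uses (3.1) only at points of norm at most $(1+A\kappa)|a|$. This is small when $\|a\|_{\sigma,r}$ is small. □

For a bounded linear operator between couples, (a) shows that closedness of the range in $Y_{\theta,q}$ is an open condition in $\theta$ and is independent of $q<\infty$, whatever the kernel and cokernel may be.

We can now prove the result announced in the introduction.

**Theorem 3.4.** *Let $C,D\subset X$ be $K$-closed with constant $M$, and let $0\in C\cap D$. Let $q<\infty$ and $|\sigma-\theta|<(3A\kappa)^{-q}$.*

(a) *If (1.1) holds on all of $X_{\theta,q}$ and $r<\infty$, then there is $\kappa''$ such that, for all $x\in X_{\sigma,r}$,*
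$$d_{\sigma,r}(x,C\cap D)\le d_{\sigma,r}(x,C\cap D\cap X_{\theta,q})\le\kappa''\,[d_{\sigma,r}(x,C)+d_{\sigma,r}(x,D)].\tag{3.11}$$

(b) *If (1.1) holds near $0$ in $X_{\theta,q}$, and $X_{\sigma,r}\subset X_{\theta,q}$ with $1\le r\le\infty$, then (3.11) holds near $0$ in $X_{\sigma,r}$.*

*Proof.* Take $S=C\times D$ and $T(u,v)=u-v$. Then $S_0$ is the diagonal of $C\cap D$, and (1.1) gives
$$d_{\theta,q}((u,v),S_0)\le2d_{\theta,q}(u,C\cap D)+|u-v|\le3\kappa|T(u,v)|.$$
Apply Corollary 3.3 with $3\kappa$ in place of $\kappa$. For $u\in C\cap X_{\sigma,r}$ and $v\in D\cap X_{\sigma,r}$ it yields
$$d_{\sigma,r}(x,C\cap D\cap X_{\theta,q})\le\|x-u\|_{\sigma,r}+\kappa'\|u-v\|_{\sigma,r}.$$
Taking infima gives (3.11) with $\kappa''=1+\kappa'$. Since $0\in C\cap D$, only points $u,v$ of norm at most $2\|x\|_{\sigma,r}$ are needed. The argument therefore also proves (b). □

## 4. METRIC REGULARITY

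When the error bound holds for all nearby right-hand sides, the interval is longer and $q=\infty$ may be admitted.

**Theorem 4.1.** *There is $A'$, depending only on $M$ and $\theta$, with the following property. Let $1\le q\le\infty$, and let $a_0\in S$ satisfy $\tau=|Ta_0|<\infty$ and $|Ta_0|_n\to0$ as $|n|\to\infty$. Suppose that*
$$d_{\theta,q}(a,T^{-1}(y))\le\kappa|Ta-y|\tag{4.1}$$
*for all $a\in S$ and $y\in Y$ with $|a-a_0|\le A'\kappa\tau$ and $|y|\le A'\tau$. Then (3.2) holds for some $z\in S_0$, with $A'$ in place of $A$ and $\delta=(A'\kappa)^{-1}$.*

*Proof.* Let $L$ be the least integer with $2^{\gamma L}\ge8M^2$, and put
$$P=\lceil3072B^2\kappa\rceil,\qquad N=2PL,\qquad R=31B\kappa,\qquad A'=6146B^2L.$$
Then $2/\gamma\le N\le A'\kappa$. By Lemma 3.2, it suffices to obtain (3.5) for $a,j,\mu$ as in (3.4). We remove the residual on $I_j$ in $P$ small steps.

Apply Lemma 2.3 in $Y$, and let $h=[Ta,0]_{J_2}$. Its gap is at most $2\mu$, and $J_1$ lies at distance $N$ from the ends of $J_2$. Hence
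$$|h|\le5\mu+2B\mu\le3B\mu,\qquad\sum_{n\in J_1}|Ta-h|_n\le2B\mu\,2^{-\gamma N/2}\le\frac\mu8.\tag{4.2}$$
Starting from $b_0=a$, use (4.1) to choose $b_1,\dots,b_P\in S$ with
$$Tb_i=Ta-\frac iP\,h,\qquad|b_i-b_{i-1}|\le\lambda:=\frac{6B\kappa\mu}P.$$
This is legitimate, since the points stay within $204B\kappa\tau$ of $a_0$ and the right-hand sides have norm at most $(3+9B)\tau$.

For $s,i\in\{1,\dots,P\}$, let $W_i=[m_i,m_i']$ be $I_j$ enlarged by $s+(P-i)L$ on each side. Then $J_1\supset W_1\supset\dots\supset W_P\supset I_j$. Put
$$e_i=|b_i-b_{i-1}|_{m_i}+|b_i-b_{i-1}|_{m_i'}.$$
For each $i$, the $\ell^q$ norm of $e_i$ as a function of $s$ is at most $2\lambda$. Averaging $\sum_ie_i^q$ over the $P$ values of $s$, we can fix $s$ so that $\|(e_i)_i\|_{\ell^q}\le2\lambda$. For $q=\infty$ any $s$ will do.

Define $c_0=a$ and $c_i=[b_i,c_{i-1}]_{W_i}$, with gap $g_i$ and error $E_i$. Then $g_1=e_1$. For $i\ge2$ the ends of $W_i$ lie in $W_{i-1}$, at distance at least $L$ from its ends, so
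$$g_i\le e_i+E_{i-1}(m_i)+E_{i-1}(m_i')\le e_i+\tfrac12g_{i-1}.$$
Thus $\|(g_i)_i\|_{\ell^q}\le4\lambda$.

Let $u$ be the sequence equal to $g_i$ at $m_i$ and $m_i'$, and to zero elsewhere. It is supported in $J_1$, its $\ell^q$ norm is at most $8\lambda$, and
$$E(n):=\sum_{i=1}^PE_i(n)\le2M^2\sum_{\nu}2^{-\gamma|\nu|}u_{n-\nu}.$$
A translate of $J_1$ meets at most four blocks. Hence (3.3) gives
$$\langle E\rangle_j\le128B\lambda\le\mu/4.$$

Put $a'=c_P$, and let $i(n)$ be the number of intervals $W_i$ containing $n$. By construction $|a'-b_{i(n)}|_n\le E(n)$. Moreover $i(n)=P$ on $I_j$, and $i(n)=0$ off $J_1$. Since $Tb_i=(1-\frac iP)Ta+\frac iP(Ta-h)$, we get
$$|Ta'|_n\le\mathbf 1_{\{n\notin I_j\}}|Ta|_n+\varepsilon_n,\qquad\varepsilon_n=\mathbf 1_{\{n\in J_1\}}|Ta-h|_n+E(n).$$
By (4.2), $\langle\varepsilon\rangle_j\le\mu/2$. Finally,
$$|a'-a|_n\le\mathbf 1_{\{n\in J_1\}}\sum_{i=1}^P|b_i-b_{i-1}|_n+E(n),$$
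so $\langle a'-a\rangle_j\le5P\lambda+\mu/4\le R\mu$. □

This yields a nonlinear form of Shneiberg's theorem.

**Corollary 4.2.** *Let $0\in S_0$, and suppose that (4.1) holds for all $a\in S\cap X_{\theta,q}$ and $y\in Y_{\theta,q}$. Let $|\sigma-\theta|<(A'\kappa)^{-1}$ and $r<\infty$. Then there is $\kappa''$ such that*
$$d_{\sigma,r}(a,T^{-1}(y))\le\kappa''\|Ta-y\|_{\sigma,r}\qquad(a\in S\cap X_{\sigma,r},\ y\in Y_{\sigma,r}).$$
*If $T$ is also injective on $S\cap X_{\theta,q}$, then it is a bi-Lipschitzian bijection of $S\cap X_{\sigma,r}$ onto $Y_{\sigma,r}$.*

*Proof.* Suppose first that $a$ and $y$ also have finite $(\theta,1)$ norms. Apply Theorem 4.1 to $T-y$. As in (3.9), we get $z\in S\cap X_{\theta,1}$ with $Tz=y$ and $\|z-a\|_{\sigma,r}\le\kappa'\|Ta-y\|_{\sigma,r}$.

For general $a$ and $y$, Lemma 2.3(b), applied to $S$ and to $Y$, then provides $a'\in S$ with
$$\|a'-a\|_{\sigma,r}\le2\kappa'\|Ta-y\|_{\sigma,r},\qquad\|Ta'-y\|_{\sigma,r}\le\tfrac12\|Ta-y\|_{\sigma,r}.$$
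Iteration in the complete space $S\cap X_{\sigma,r}$ proves the first assertion with $\kappa''=4\kappa'$.

In the injective case, the choice $y=Tb$ with $b\in S\cap X_{\theta,1}\cap X_{\sigma,r}$ forces $z=b$. The resulting inequality $\|a-b\|_{\sigma,r}\le\kappa'\|Ta-Tb\|_{\sigma,r}$ extends by density. □

**Example 4.3.** We show that the radii and the restrictions above are sharp. Let $X_i=Y_i$ be the spaces of real sequences $(x_k)_{k\ge0}$ with norms $\sum_k2^{k(\theta-i)}|x_k|$. Then
$$2^{-n\sigma}K(2^n,x)=\sum_k\min\{2^{(k-n)\sigma},2^{(n-k)(1-\sigma)}\}\,2^{k(\theta-\sigma)}|x_k|.$$
So $\|x\|_{\sigma,r}$ is equivalent to $\|(2^{k(\theta-\sigma)}x_k)\|_{\ell^r}$, with constants depending only on $\sigma$.

Let $0\le\epsilon<\theta$ and $\rho=2^{-\epsilon}$. Let $\varphi:\mathbb R\to\mathbb R$ be $2$-Lipschitzian, with $\varphi(0)=0$ and $\varphi(1)=1$. Define
$$(Tx)_0=x_0,\qquad(Tx)_{k+1}=x_{k+1}-\rho^{k+1}\varphi(\rho^{-k}x_k).$$
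This mapping is Lipschitzian on the couple with constant $5$, and $T^{-1}(0)=\{0\}$. If $x=(1,\rho,\dots,\rho^l,0,\dots)$, the only nonzero entries of $Tx$ are $1$ and $-\rho^{l+1}$, in positions $0$ and $l+1$. Letting $l\to\infty$, we see that no global error bound holds in $X_{\theta-\epsilon,r}$ for $r<\infty$.

(a) Take $\varphi(s)=\min\{1,\max\{0,2s-1\}\}$, and let $y=Tx$. Either $x=y$, or there is a first index $l$ with $x_l>\rho^l/2$. In the latter case $x_k=y_k$ for $k\le l$, and
$$|x_k-y_k|\le\rho^k\le2\rho^{k-l}y_l\qquad(k>l).$$
Hence $\|x\|_{\ell^q}\le\big(1+2\|(\rho^k)_{k\ge1}\|_{\ell^q}\big)\|Tx\|_{\ell^q}$. For $q<\infty$ and $\epsilon>0$, this gives (3.1) for $T/5$ with $\kappa=c(\theta)\epsilon^{-1/q}$. Thus the order $\kappa^{-q}$ in Corollary 3.3 is optimal. Taking $\epsilon=0$ shows that Corollary 3.3(a) fails for $q=\infty$, even at $\sigma=\theta$.

(b) Take $\varphi(s)=s$ and $\epsilon>0$. Then $T$ is linear, with an inverse on $\ell^q$ of norm at most $(1-\rho)^{-1}=O(1/\epsilon)$. Thus the order $\kappa^{-1}$ in Corollary 4.2 is optimal.

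(c) Consider instead $(Tx)_k=\min\{|x_k|,\ |x_k-2|+1/(k+1)\}$. Again $T^{-1}(0)=\{0\}$, and $|Tx|=|x|$ near $0$ in $X_{\theta,q}$. For $\sigma>\theta$, the coordinate vectors $\mathbf e_k$ tend to $0$ in $X_{\sigma,r}$, while $T(2\mathbf e_k)=\mathbf e_k/(k+1)$. So the inclusion required in Corollary 3.3(b) cannot be omitted.

Taking $C=\operatorname{Gr}T$ and $D=X\times\{0\}$ in (a) and (c) gives the same conclusions for Theorem 3.4.

## 5. CHAIN RULES

For $G:X\rightrightarrows Y$, let $G_{\sigma,r}:X_{\sigma,r}\rightrightarrows Y_{\sigma,r}$ be the mapping whose graph is $\operatorname{Gr}G\cap(X_{\sigma,r}\times Y_{\sigma,r})$. Put $U=X\times Y\times Z$.

**Theorem 5.1.** *Let $G:X\rightrightarrows Y$ and $F:Y\rightrightarrows Z$ have $K$-closed graphs containing the origin. Suppose that $q<\infty$ and that $C=\operatorname{Gr}G\times Z$ and $D=X\times\operatorname{Gr}F$ satisfy (1.1) on all of $U_{\theta,q}$. Then there is $\delta>0$ such that the following hold for $|\sigma-\theta|<\delta$ and $r<\infty$.*

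(a) *The chain rule (2.2) is valid for $G_{\sigma,r}$ and $F_{\sigma,r}$ at every point where they satisfy condition* ii) *of Proposition 2.4.*

(b) *If moreover $|y|\le\kappa|(x,z)|$ for all $(x,y,z)\in C\cap D\cap U_{\theta,q}$, then, with no assumption in the new spaces,*
$$D^*(F_{\sigma,r}\circ G_{\sigma,r})(0,0)(z^*)\subset D^*G_{\sigma,r}(0,0)\circ D^*F_{\sigma,r}(0,0)(z^*)\qquad(z^*\in Z_{\sigma,r}^*).$$

*Proof.* The sets $C$ and $D$ are $K$-closed by Lemma 2.2. Theorem 3.4(a) supplies condition i) of Proposition 2.4 at every point, which proves (a).

For (b), let $\pi(x,y,z)=(x,z)$, and consider the $K$-nonexpansive mapping $T(u,v)=\frac12(u-v,\pi u)$ on $C\times D$. Given $u\in C$ and $v\in D$ in $U_{\theta,q}$, choose $w\in C\cap D$ with $|u-w|\le2\kappa|u-v|$. Then
$$|w|\le(1+\kappa)|\pi w|\le(1+\kappa)(|\pi u|+|u-w|).$$
Hence $|(u,v)|\le\kappa_1|T(u,v)|$ for some $\kappa_1$ depending only on $\kappa$. In particular, the origin is the only zero of $T$ with finite $(\theta,q)$ norm.

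After decreasing $\delta$, Corollary 3.3(a) gives $\|w\|_{\sigma,r}\le\kappa'\|\pi w\|_{\sigma,r}$ on $C\cap D\cap U_{\sigma,r}$. So in the new spaces $\Xi(0,0)=\{0\}$ and ii) holds at the origin. Now apply (a). □

If $U_{\sigma,r}\subset U_{\theta,q}$, then (a) needs (1.1) only near the points $(x_0,y_0,z_0)$ concerned, with a common constant. This follows from Theorem 3.4(b) by translation.

Passing to a larger space improves the multipliers.

**Corollary 5.2.** *Under the assumptions of Theorem 3.4(a), let $f:X_{\sigma,r}\to\mathbb R$ be Lipschitzian. Suppose that $0$ minimizes $f$ on $C\cap D\cap X_{\theta,q}\cap X_{\sigma,r}$. Then, for some $b>0$,*
$$0\in\partial_Af(0)+b\,\partial_Ad_{\sigma,r}(\cdot,C)(0)+b\,\partial_Ad_{\sigma,r}(\cdot,D)(0)\quad\text{in }X_{\sigma,r}^*.$$

*Proof.* By (3.11), the origin minimizes $f+b\,d_{\sigma,r}(\cdot,C)+b\,d_{\sigma,r}(\cdot,D)$ on $X_{\sigma,r}$ for large $b$. Apply the sum rule for approximate subdifferentials of Lipschitzian functions [9]. □

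Recall that $(L^{p_0},L^{p_1})_{\sigma,s}=L^s$ when $1/s=(1-\sigma)/p_0+\sigma/p_1$. Thus, on a finite measure space, suppose that two $K$-closed constraint sets satisfy the global metric inequality in $L^p$, where $p_0<p<p_1$. If the cost is Lipschitzian on some $L^s$ with $s<p$, then the multipliers can be taken in $L^{p'+\epsilon}$ for some $\epsilon>0$, where $p'=p/(p-1)$.

We end with two consequences for differential inclusions and equations. Neither requires any monotonicity.

**Corollary 5.3.** *Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary.*

(a) *Let $\Gamma\subset\mathbb R^{m\times n}$ be any nonempty closed set. The set of $p\in(1,\infty)$ for which there is $\kappa_p$ such that*
$$\inf\{\|\nabla u-\nabla v\|_{L^p}:v\in W^{1,p},\ \nabla v\in\Gamma\text{ a.e.}\}\le\kappa_p\|d(\nabla u,\Gamma)\|_{L^p}$$
*for all $u\in W^{1,p}(\Omega;\mathbb R^m)$ is open.*

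(b) *Let $H:\Omega\times\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ be measurable in the first variable and uniformly Lipschitzian in the second, with $H(\cdot,0)=0$. The set of $p\in(1,\infty)$ for which $u\mapsto\operatorname{div}H(\cdot,\nabla u)$ is a bi-Lipschitzian bijection of $W_0^{1,p}$ onto $W^{-1,p}$ is open.*

*Proof.* Given such a $p$, choose $1<p_0<p<p_1<\infty$.

In (a), subtracting a linear function allows us to assume that $0\in\Gamma$. In the couple $(L^{p_0},L^{p_1})$, let $C$ be the space of gradients and $D$ the set of fields with values in $\Gamma$. The Helmholtz projection is bounded on every $L^s$, $1<s<\infty$ [7], so both sets are $K$-closed by Lemma 2.2. By measurable selection, the $L^s$ distance from a field $w$ to $D$ is $\|d(w,\Gamma)\|_{L^s}$. The stated estimate is therefore (1.1) restricted to $C$, which is equivalent to (1.1) by the triangle inequality. Apply Theorem 3.4(a).

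In (b), the Laplacian is an isomorphism of $W_0^{1,s}$ onto $W^{-1,s}$ for $1<s<\infty$ [18]. Both spaces are thereby identified with the range in $L^s$ of the projection $\nabla\Delta^{-1}\operatorname{div}$, so they interpolate as $L^s$ does. The mapping is Lipschitzian on the couple, and Corollary 4.2 applies after division by its Lipschitz constant. □
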